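# Subexponential Approximation and Smoothed Exact Minimization of the Expected Residual for Stochastic Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected residual minimization (ERM) problem for a stochastic absolute value equation (SAVE) in $n$ unknowns is nonconvex. It can be solved globally by visiting all $2^n$ orthants. We give two global algorithms that replace the factor $2^n$ by $2^{o(n)}$. The first applies to every SAVE, dense or sparse, that is specified by rational second moments. For each fixed $\varepsilon>0$, it finds a point whose expected residual exceeds that of any $x$ by at most $\varepsilon\,\mathbb E\|(|A|+|B|)|x|+|b|\|^2$. Under an error bound with a fixed componentwise constant, it yields a $(1+\varepsilon)$-optimal point, and hence an exact solution of SAVE when one exists. The second algorithm returns an exact global minimizer. It assumes fixed bounds on an $R_0$ constant, on the norm of a matrix of absolute moments, and on the mean square size of the linear coefficients. Its expected time is $2^{o(n)}$ when the linear term carries Gaussian noise of any fixed size. Both time bounds use the recent subexponential algorithm for satisfiability as a subroutine. The new ingredients are a sparsification of dense quadratic programs and a bound on the number of orthants that survive a branch and bound test.

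**Keywords** Stochastic absolute value equations · Expected residual minimization · Global optimization · Subexponential algorithm · Smoothed analysis

## 1 Introduction

Let $A(\omega),B(\omega)\in\Re^{n\times n}$ and $b(\omega)\in\Re^n$ be square integrable random data. The stochastic absolute value equation (SAVE) is the system

$$F(x,\omega):=A(\omega)x+B(\omega)|x|-b(\omega)=0, \tag{1}$$

where absolute values of vectors and matrices are taken entrywise. With a single scenario it is the absolute value equation, which contains the linear complementarity problem [12]. With several scenarios it is usually inconsistent. Following the approach of Chen and Fukushima [4] to stochastic complementarity problems, one then solves the expected residual minimization (ERM) problem

$$\Theta^*:=\min_{x\in\Re^n}\Theta(x),\qquad \Theta(x):=\mathbb E\|F(x,\omega)\|^2. \tag{2}$$

Du et al. [6] introduced (1) for $B=-I$. Tang and Zhou [17] treated the general case. They called $\{A,B\}$ an $R_0$ pair if $Ax+B|x|=0$ forces $x=0$. Under conditions of this kind they proved that global minimizers of (2) exist, are approached by those of the sample average approximation, and are robust. Their smoothing gradient method, however, is only guaranteed to approach stationary points of a smoothed problem. Iterative methods for related nonsquare and least squares problems appear in [18, 19]. The cost of finding a global minimizer is a separate question, and the direct method is to solve a convex quadratic program on each of the $2^n$ orthants.

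In late 2026, the Exponential Time Hypothesis [7] was refuted by subexponential algorithms for satisfiability; see [9] for the form that we use and for the original sources. Consequences have been derived for many discrete problems [5, 9, 11, 21]. Problem (2) presents two further obstacles. Its data may have $n^2$ nonzero entries, and an exact minimizer may need many bits in every coordinate. A direct Boolean encoding is therefore too large to improve on $2^n$.

We address both obstacles. In the following summary, $\varepsilon$ and all constants in the hypotheses are fixed, and factors polynomial in the input length are omitted.

(i) For every SAVE given by rational second moments, we compute in deterministic time $2^{o(n)}$ a point $\hat x$ such that

$$\Theta(\hat x)\le\Theta(x)+\varepsilon\,\mathbb E\big\|(|A|+|B|)|x|+|b|\big\|^2\qquad\text{for all }x\in\Re^n. \tag{3}$$

No sparsity, regularity or further tail condition is required (Theorem 2).

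(ii) Under an error bound with a bounded componentwise constant, we obtain $\Theta(\hat x)\le(1+\varepsilon)\Theta^*$ in time $2^{o(n)}$ (Theorem 3). The same holds without a conditioning assumption if the mean matrices have sparse rows and all coefficients carry uncorrelated noise of fixed relative size (Corollary 1).

(iii) Suppose that the $R_0$ constant, the norm of the absolute moment matrix (4), and the mean square size of the linear coefficients are bounded. We compute an **exact** global minimizer in expected time $2^{o(n)}$ when the linear term carries Gaussian noise of any fixed size (Theorem 5). Under a stronger nondegeneracy condition, this covers sample average approximations with a fixed number of samples and Gaussian noise in $b$ (Corollary 2).

(iv) Polynomial time is impossible in (i) unless P = NP, and in (iii) unless NP $\subseteq$ BPP. Removing the noise from (iii) would give a subexponential algorithm for Subset Sum (Theorem 6).

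To our knowledge, these are the first subexponential bounds for these tasks. The algorithms are of theoretical interest only.

The proof of (i) uses the container method of Kleitman and Winston [8] and the sparsifiers of Batson, Spielman and Srivastava [2]. Containers have been applied to sparse induced subgraphs in [14] and to exact algorithms in [9, 20]. Result (iii) is a smoothed analysis in the sense of [16]. Beier and Vöcking [3] turned approximate into exact discrete optimization by using an inverse polynomial gap between the two best solutions. Our accuracy is far too coarse to detect such a gap. We instead count nearly optimal orthants, by a discrete version of Minty's parametrization of monotone relations [13].

Section 2 fixes the input model and the tools. Section 3 treats integer quadratic programs, and Sect. 4 derives the approximation scheme. The exact algorithm is given in Sect. 5 and the limitations in Sect. 6. Section 7 concludes.

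## 2 Moment Form of the ERM Problem

Norms are Euclidean or spectral unless marked otherwise, $e$ is the vector of ones, and $n\ge2$. We have $\Theta(x)=z^TQz$, where $z=(x,|x|,1)$ and

$$Q=\mathbb E\big[[A,B,-b]^T[A,B,-b]\big].$$

The input of our algorithms is $Q$, which is assumed rational. For a finite rational distribution or a sample average, it is computed from the data. Conversely, a positive semidefinite $Q$ is the moment matrix of a SAVE with three scenarios: distribute the $2n+1$ rows of $\sqrt3\,Q^{1/2}$ among them. Thus every sum of squares of affine functions of $(x,|x|)$ is an ERM objective.

For $s\in\{-1,1\}^n$, let $\Re^n_s=\{x\mid s_ix_i\ge0\text{ for all }i\}$. On this orthant, (2) is a convex quadratic program, which can be solved exactly in polynomial time [10]. In particular, the set $\mathcal S^*$ of global minimizers is nonempty.

Put $\Theta_0(x)=\mathbb E\|Ax+B|x|\|^2$. We define the *absolute moment matrix* $G$ and the function $\Pi$ by

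$$G_{ij}=\max_{\sigma,\sigma'\in\{-1,1\}}\Big|\mathbb E\big[(A+\sigma B)^T(A+\sigma'B)\big]_{ij}\Big|,\qquad \Pi(h)=|h|^TG|h|. \tag{4}$$

Signed averages over $\sigma,\sigma'$ and the triangle inequality give the entrywise bounds

$$|\mathbb E[A^TA]|,\ |\mathbb E[A^TB]|,\ |\mathbb E[B^TB]|\ \le\ G\ \le\ \mathbb E\big[(|A|+|B|)^T(|A|+|B|)\big]. \tag{5}$$

For example, $\|G\|$ is bounded if the scenario matrices have bounded absolute row and column sums. Their nonzero patterns may be dense or random.

**Definition 1** For $K\ge1$, an algorithm *runs in time $T(n,K)$* if its running time is at most a polynomial in the input length times

$$2^{\,CK^Cn/(\log n)^{1/C}},$$

where $C\ge1$ is an absolute constant. It runs in *expected time $T(n,K)$* if the factor multiplying the polynomial has expectation at most this quantity.

This factor is $2^{o(n)}$ if $K$ is fixed or grows like a sufficiently small power of $\log n$.

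The next two results are quoted. The first comes from a recent preprint, and all our subexponential time bounds depend on it.

**Lemma 1** ([9, Theorem 2.2]) *Consider a constraint satisfaction problem with $N\ge2$ Boolean variables. Suppose that each constraint involves at most $N^{9/10}$ variables and can be evaluated in time $N^{O(1)}$, and that the numbers of variables in the constraints sum to $O(N)$. Then satisfiability can be decided deterministically in time $2^{O(N/\sqrt{\log N})}$.*

We need only one special case. With a variable and a constraint for each gate, satisfiability of a Boolean circuit with $g$ gates of fan-in at most two, inputs included, is decidable in time $2^{O(g/\sqrt{\log g})}$.

**Lemma 2** ([2]) *Given weights $w_{ij}\ge0$ for $1\le i<j\le m$ and $\gamma\in(0,1)$, one can compute in deterministic polynomial time weights $\tilde w_{ij}\ge0$, of which $O(m/\gamma^2)$ are nonzero, such that*

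$$\Big|\sum_{i<j}(\tilde w_{ij}-w_{ij})(z_i-z_j)^2\Big|\le\gamma\sum_{i<j}w_{ij}(z_i-z_j)^2\qquad\text{for all }z\in\Re^m.$$

**Lemma 3** *For $0<\theta\le1/2$, at most $\exp(4\sqrt\theta\,m)$ vectors $k\in\mathbb Z^m$ satisfy $\|k\|_1\le\theta m$.*

*Proof* Their number is at most

$$\theta^{-\theta m}\sum_{k\in\mathbb Z^m}\theta^{\|k\|_1}=\theta^{-\theta m}\Big(\frac{1+\theta}{1-\theta}\Big)^m.$$

Now use $\theta\ln(1/\theta)\le\sqrt\theta$ and $\ln\frac{1+\theta}{1-\theta}\le3\theta$. □

## 3 Sparsification of Integer Quadratic Programs

Let $H\in\mathbb Q^{m\times m}$ be symmetric with $|H_{ij}|\le1$, and let $c\in\mathbb Q^m$. Define

$$\varphi(k)=k^THk+c^Tk,\qquad \mathcal N(k)=\|k\|^2+|c|^T|k|+2|k|^T|H||k|.$$

We first show that an integer vector with $\mathcal N(k)=O(m)$ is supported, apart from a few entries, on a set where $|H|$ has bounded row sums. This set can be computed from a short guess.

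Fix an integer $\Lambda\ge1$ and put $\Delta=\Lambda(\Lambda+1)$. For $I\subseteq\{1,\dots,m\}$ and $k'\in\mathbb Z^m$, let

$$V(I)=\Big\{j\ \Big|\ \sum_{i\in I}|H_{ij}|\le\Lambda\Big\},$$

$$U(I,k')=\Big\{i\in V(I)\ \Big|\ \sum_{j\in V(I)}|H_{ij}|\le\Delta,\ \ |c_i+2(Hk')_i|\le\Lambda\Big\}.$$

**Lemma 4** *Let $K\ge1$ and let $k\in\mathbb Z^m$ satisfy $\mathcal N(k)\le Km$. There exist $I$ and $k'\in\mathbb Z^m$ with*

$$|I|\le m/\Lambda,\qquad \|k'\|_1\le Km\sqrt{2/\Lambda},$$

*such that $k-k'$ is supported on $U(I,k')$ and $\|k-k'\|_\infty\le\Lambda$.*

*Proof* Let $S$ be the support of $k$. Start with $I=\emptyset$. While some $i\in S\setminus I$ has $\sum_{j\in V(I)}|H_{ij}|>\Delta$, add it to $I$. Since $|H_{ij}|\le1$, each addition increases

$$\sum_{j=1}^m\min\Big\{\sum_{i\in I}|H_{ij}|,\ \Lambda+1\Big\}$$

by more than $\Delta$. This sum never exceeds $(\Lambda+1)m$. Hence the process stops with $|I|\le m/\Lambda$.

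Put $d_i=|k_i|+|c_i|+2(|H||k|)_i$, so that $\mathcal N(k)=\sum_i|k_i|d_i$. Since $|k_i|\ge1$ on $S$, the set

$$X=I\cup\{i\in S\mid d_i>\Lambda\}$$

has at most $(1+K)m/\Lambda\le2Km/\Lambda$ elements. Let $k'$ equal $k$ on $X$ and zero elsewhere. Then $\|k'\|_1\le\sqrt{|X|}\,\|k\|\le Km\sqrt{2/\Lambda}$.

Let $i\in S\setminus X$. Each of $|k_i|$, $\sum_{j\in I}|H_{ij}|$ and $|c_i+2(Hk')_i|$ is at most $d_i\le\Lambda$. The stopping rule gives $\sum_{j\in V(I)}|H_{ij}|\le\Delta$. Thus $i\in U(I,k')$, as required. □

**Theorem 1** *Let $m=3n$ and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_n$, where $0\in\mathcal K_i\subseteq\mathbb Z^3$ and membership in $\mathcal K_i$ is decidable in polynomial time. Given $K\ge1$, one can compute in deterministic time $T(n,K)$ a vector $\hat k\in\mathcal K$ such that*

$$\varphi(\hat k)\le\varphi(k)+m\qquad\text{for every }k\in\mathcal K\text{ with }\mathcal N(k)\le Km.$$

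*Proof* Let $\theta\in(0,1/2]$ be chosen below, and put $\Lambda=\lceil2K^2/\theta^2\rceil$. Enumerate all pairs $(I,k')$ with $|I|\le\theta m$ and $\|k'\|_1\le\theta m$. By Lemma 3 there are at most $\exp(8\sqrt\theta\,m)$ of them. For each pair, put $U=U(I,k')$ and consider

$$\min\{\varphi(k'+z)\mid z\in\mathbb Z^m,\ \operatorname{supp}z\subseteq U,\ \|z\|_\infty\le\Lambda,\ k'+z\in\mathcal K\}. \tag{6}$$

By Lemma 4, every $k$ in the statement is feasible for one of these problems. It suffices to solve each feasible problem (6) within an additive error $m$ and to return the best point found.

With all sums taken over indices in $U$,

$$\varphi(k'+z)-\varphi(k')=\sum_i\Big[(c_i+2(Hk')_i)z_i+\Big(\sum_jH_{ij}\Big)z_i^2\Big]-\sum_{i<j}H_{ij}(z_i-z_j)^2. \tag{7}$$

The rows of $|H|$ restricted to $U$ have sums at most $\Delta$. Hence $\sum_{i<j}|H_{ij}|(z_i-z_j)^2\le2\Delta\Lambda^2m$ for every feasible $z$.

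Apply Lemma 2 with $\gamma=1/(8\Delta\Lambda^2)$, separately to the positive and the negative parts of the entries $H_{ij}$. This changes (7) by at most $m/4$. Testing Lemma 2 on unit vectors shows that each new weight is at most $2\Delta$.

We are left with $M\le\Lambda^{O(1)}m$ terms. Each depends on at most two entries of $z$ and has absolute value at most $\Lambda^{O(1)}$. Round the values of each term to multiples of $1/\lceil1+4M/m\rceil$. This adds an error of at most $m/4$. The resulting function is within $m/2$ of (7), so its minimizer solves (6) within $m$.

After a common scaling and the addition of constants, each term is a nonnegative integer of $O(\log(2\Lambda))$ bits that depends on $O(\log(2\Lambda))$ bits of $z$. Its truth table gives a circuit with $\Lambda^{O(1)}$ gates. The same is true for the range constraints and for each constraint $(k'+z)_{\text{block }i}\in\mathcal K_i$. A balanced tree of adders sums the terms with

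$$O\Big(\sum_{j\ge1}M2^{-j}\big(j+\log(2\Lambda)\big)\Big)=O\big(M\log(2\Lambda)\big)$$

gates. Thus a circuit with $\Lambda^{O(1)}m$ gates tests whether $z$ is feasible and the sum is at most a given threshold. Binary search on the threshold, followed by fixing the bits of $z$ one at a time, finds a minimizer through Lemma 1.

Up to a polynomial factor, the total time is

$$\exp\Big(O\big(\sqrt\theta\,m+(K/\theta)^{C_1}m/\sqrt{\log m}\big)\Big)$$

for an absolute constant $C_1$. Choosing $\theta$ of order $(\log m)^{-1/(4C_1)}$ completes the proof. □

## 4 An Approximation Scheme for the ERM Problem

**Theorem 2** *Given any ERM problem (2), a point $x^0\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, one can compute in deterministic time $T(n,1/\varepsilon)$ a point $\hat x$ with $\Theta(\hat x)\le\Theta(x^0)$ and*

$$\Theta(\hat x)\le\Theta(x)+\varepsilon\big(\Theta(x^0)+\Pi(x-x^0)\big)\qquad\text{for all }x\in\Re^n. \tag{8}$$

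*For $x^0=0$, this implies (3).*

*Proof* The last claim follows from (5). If $\Theta(x^0)=0$, return $x^0$. Otherwise put $\rho=\varepsilon\Theta(x^0)/(5n)$. Changing the sign of a variable leaves $G$ unchanged, so we may assume $x^0\ge0$.

Choose an integral power of two $\eta_i$ with $\rho/4\le\eta_i^2G_{ii}\le\rho$. If $G_{ii}=0$, then $x_i$ occurs in neither $\Theta$ nor $\Pi$. In that case take $\eta_i=1$, and consider only points with $x_i=x_i^0$ in (8).

Write $x_i^0=\eta_i(N_i+r_i)$ with $N_i\in\mathbb Z$ and $0\le r_i<1$. Consider the polygonal path in $\Re^3$ with the three pieces

$$\{(t,0,0)\mid t\ge-N_i\},\qquad\{(-N_i,t,0)\mid0\le t\le1\},\qquad\{(-N_i,1,t)\mid t\ge0\},$$

and let $\mathcal K_i$ be its set of integer points. For $k$ in the product of these paths, define

$$x_i(k)=x_i^0+\eta_i(k_{i1}-r_ik_{i2}-k_{i3}).$$

This map is onto $\Re^n$. The negative part of $x_i(k)$ is $\eta_ik_{i3}$, and

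$$|x_i(k)-x_i^0|=\eta_i\big(|k_{i1}|+r_i|k_{i2}|+|k_{i3}|\big). \tag{9}$$

It follows that $F(x(k),\omega)=F(x^0,\omega)+\sum_jk_jw_j(\omega)$, where $j$ runs over the $m=3n$ coordinates and

$$w_{i1}=\eta_i(A+B)e_i,\qquad w_{i2}=-\eta_ir_i(A+B)e_i,\qquad w_{i3}=\eta_i(B-A)e_i.$$

Set $H_{jl}=\mathbb E[w_j^Tw_l]/\rho$ and $c_j=2\mathbb E[F(x^0,\omega)^Tw_j]/\rho$. The Cauchy–Schwarz inequality gives $|H_{jl}|\le1$, and

$$\Theta(x(k))=\Theta(x^0)+\rho\,\varphi(k).$$

Apply Theorem 1 with $K=100/\varepsilon^3$, and return the better of $x^0$ and $x(\hat k)$.

To prove (8), fix $x$ and put $h=x-x^0$. We may assume that $\Theta(x)\le\Theta(x^0)$ and $\Pi(h)\le\Theta(x^0)/\varepsilon$, since otherwise $x^0$ already satisfies the inequality. Choose $\bar k$ with $x(\bar k)=x$. By (4) and (9),

$$|\bar k|^T|H||\bar k|\le\Pi(h)/\rho,\qquad \|\bar k\|^2\le n+\sum_ih_i^2/\eta_i^2\le n+4\Pi(h)/\rho.$$

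The random vector $w=\sum_j\operatorname{sign}(c_j)|\bar k_j|w_j$ satisfies $\mathbb E\|w\|^2\le\Pi(h)$. Hence

$$|c|^T|\bar k|=2\mathbb E[F(x^0,\omega)^Tw]/\rho\le\big(\Theta(x^0)+\Pi(h)\big)/\rho.$$

Each block of $\bar k$ has at most one noninteger entry. Round these entries independently to adjacent integers, preserving their means. The result $k$ lies in $\mathcal K$, the mean of $|k|$ is $|\bar k|$, and the variances of the entries sum to at most $n/4$. Writing $\mathbb E_k$ for expectation over the rounding, we obtain

$$\mathbb E_k\varphi(k)\le\varphi(\bar k)+n/4,$$

$$\mathbb E_k\mathcal N(k)\le\mathcal N(\bar k)+3n/4\le2n+\frac{\Theta(x^0)+7\Pi(h)}{\rho}\le\frac{42n}{\varepsilon^2}.$$

Therefore some $k\in\mathcal K$ satisfies

$$\frac{\Theta(x(k))}{\rho}+\frac{\varepsilon^2}{42}\mathcal N(k)\le\frac{\Theta(x)}{\rho}+2n.$$

The right side is at most $7n/\varepsilon$, and $\Theta\ge0$. So $\mathcal N(k)\le294n/\varepsilon^3\le Km$. Theorem 1 now gives

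$$\Theta(\hat x)\le\Theta(x(k))+3\rho n\le\Theta(x)+5\rho n=\Theta(x)+\varepsilon\Theta(x^0).\qquad\square$$

The next theorem turns quantitative forms of the $R_0$ condition and of the error bound in [17] into complexity bounds.

**Theorem 3** *Let rational numbers $\chi\ge1$ and $\varepsilon\in(0,1)$ be given. In each of the following cases, $\hat x$ can be computed in deterministic time $T(n,\chi/\varepsilon)$.*

(a) *If $\Pi(x)\le\chi\Theta_0(x)$ for all $x$, then $\Theta(\hat x)\le\Theta^*+\varepsilon\,\mathbb E\|b\|^2$.*

(b) *If for every $x$ there is $x^*\in\mathcal S^*$ with $\Pi(x-x^*)\le\chi\Theta(x)$, then $\Theta(\hat x)\le(1+\varepsilon)\Theta^*$. In particular, $\hat x$ solves (1) almost surely whenever some point does.*

*Proof* (a) For $x^*\in\mathcal S^*$, the triangle inequality gives $\Theta_0(x^*)\le4\Theta(0)=4\mathbb E\|b\|^2$. Apply Theorem 2 at $x^0=0$ with accuracy $\varepsilon/(1+4\chi)$.

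(b) The minimum of $\Theta$ on an orthant is a rational number of polynomial length. Hence one can compute a polynomially bounded integer $\ell$ such that every such minimum is zero or at least $2^{-\ell}$.

Start at $x^0=0$ and apply Theorem 2 repeatedly with accuracy $\varepsilon/(4+4\chi)$. Then $\Theta(x^{t+1})\le\Theta^*+(\varepsilon/4)\Theta(x^t)$, so

$$\Theta(x^t)\le\frac{\Theta^*}{1-\varepsilon/4}+4^{-t}\Theta(0).$$

If $\Theta(x^t)<2^{-\ell}$ at some step, minimize over an orthant containing $x^t$. This gives a zero of $\Theta$. Otherwise stop once $4^{-t}\Theta(0)\le\varepsilon2^{-\ell}/4$. In that case $\Theta^*>0$, so $\Theta^*\ge2^{-\ell}$ and $\Theta(x^t)\le(1+\varepsilon)\Theta^*$.

There are polynomially many steps. The iterates have polynomial length, because they are integer combinations of the powers of two $\eta_i$ with coefficients of polynomial length, and $2^{-\ell}\le\Theta(x^t)\le\Theta(0)$ at every call. □

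**Remark 1** Condition (a) holds for some $\chi$ whenever $\Theta_0(x)>0$ for $x\ne0$. If $\operatorname{dist}(x,\mathcal S^*)\le\xi\sqrt{\Theta(x)}$ for all $x$, then (b) holds with $\chi=\max\{1,\xi^2\|G\|\}$. The time bound is subexponential only when $\chi$ is bounded or grows very slowly.

Noise in the coefficients can replace a conditioning assumption.

**Corollary 1** *Suppose that the entries in each row of $[A,B,b]$ are pairwise uncorrelated, and that each has variance at least $\nu^2$ times its squared mean, where $0<\nu\le1$. Suppose that each row of $[\mathbb EA,\mathbb EB]$ has at most $r\ge1$ nonzero entries. Then a point with $\Theta(\hat x)\le(1+\varepsilon)\Theta^*$ can be computed in deterministic time $T(n,r/(\nu\varepsilon))$.*

*Proof* Let $v_j=\sum_i(\operatorname{Var}A_{ij}+\operatorname{Var}B_{ij})$ and $v_0=\sum_i\operatorname{Var}b_i$. Then $\Theta(x)\ge v_0+\sum_jv_jx_j^2$ and $\Theta(0)\le(1+\nu^{-2})v_0$. By (4) and the Cauchy–Schwarz inequality in each row,

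$$\Pi(x)\le\big\|(|\mathbb EA|+|\mathbb EB|)|x|\big\|^2+\sum_jv_jx_j^2\le(1+r\nu^{-2})\sum_jv_jx_j^2.$$

Thus $\Theta(0)+\Pi(x)\le(1+r\nu^{-2})\Theta(x)$. Apply Theorem 2 at $x^0=0$ with accuracy $\varepsilon/(1+r\nu^{-2})$. □

## 5 An Exact Method for the Perturbed ERM Problem

Up to a constant, the ERM objective is

$$f(x)=\Theta_0(x)-p^Tx-q^T|x|, \tag{10}$$

with $p=2\mathbb E[A^Tb]$ and $q=2\mathbb E[B^Tb]$. In this section $p$ and $q$ may be arbitrary, and $f^*$ denotes the minimum of $f$.

**Assumption A** An integer $L\ge2$ is given such that $\|G\|\le L$ and $\Theta_0(x)\ge\|x\|^2/L$ for all $x$.

Assumption A is in force throughout the section. Put $R=4L^2$. We have $f^*\le f(0)=0$ and $f(x)\ge\|x\|^2/L-(\|p\|+\|q\|)\|x\|$. Consequently,

$$\|p\|+\|q\|\le3L\sqrt n\ \text{ and }\ f(x)\le n\quad\Longrightarrow\quad\|x\|\le R\sqrt n. \tag{11}$$

A minimizer may have many zero entries and so lie in exponentially many orthants. We therefore branch on the signs of another vector. Let $Q_1=\mathbb E[A^TA]$, $Q_2=\mathbb E[A^TB]$, and

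$$y(x)=\psi(x)+p,\qquad \psi(x)=(2L+1)x-2Q_1x-2Q_2|x|.$$

By (5), $0\preceq Q_1\preceq LI$ and $\|Q_2\|\le L$. Hence $\psi$ is $5L$-Lipschitz.

**Definition 2** A point $x$ is an *$\varepsilon$-witness* for $s\in\{-1,1\}^n$ if

$$f(x)\le f^*+\varepsilon^2n\qquad\text{and}\qquad\operatorname{dist}(y(x),\Re^n_s)\le\varepsilon\sqrt n.$$

The set of sign vectors that have an $\varepsilon$-witness is denoted by $\mathcal L_\varepsilon(p,q)$.

**Lemma 5** *For $\varepsilon\ge0$, every $\varepsilon$-witness $x$ for $s$ satisfies $\operatorname{dist}(x,\Re^n_s)\le2\varepsilon\sqrt n$.*

*Proof* Let $u$ equal $x$ on $\{i\mid s_ix_i<0\}$ and zero elsewhere. Then $\|u\|=\operatorname{dist}(x,\Re^n_s)$ and $|x-2u|=|x|$. Expanding (10) gives

$$-\varepsilon^2n\le f(x-2u)-f(x)=2u^Ty(x)-2(2L+1)\|u\|^2+4u^TQ_1u\le2u^Ty(x)-2\|u\|^2.$$

Since $u^Tw\le0$ for all $w\in\Re^n_s$, we have $u^Ty(x)\le\varepsilon\sqrt n\,\|u\|$. Thus $\|u\|^2\le\varepsilon\sqrt n\,\|u\|+\varepsilon^2n/2$, which proves the claim. □

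The following estimate is the core of the analysis. It does not use Lemma 1.

**Theorem 4** *For $0<\theta\le1/2$, set*

$$J=\Big\lceil\frac2\theta\Big\rceil,\qquad\mu=\frac{\theta}{L(R+2)},\qquad\tau=\frac{\mu\theta}{6L},\qquad\varepsilon=\frac{\tau^2}{20J^2}. \tag{12}$$

*Let $p_0,q$ be fixed vectors with $\|p_0\|+\|q\|\le L\sqrt n$, and let $\xi\sim N(0,I)$. Under Assumption A,*

$$\mathbb E\Big[\big|\mathcal L_\varepsilon(p_0+\xi/L,\,q)\big|\;\mathbf 1_{\{\|\xi\|\le3\sqrt n\}}\Big]\le J\exp(12\sqrt\theta\,n).$$

*Proof* We write the count as a sum of indicators of events. We then translate each event slightly and show that the translates have small overlap.

Given $x\in\Re^n$ and $j\in\{0,\dots,J-1\}$, call an index $i$ *bad* if $x_i/\tau+j/J$ is at distance less than $1/(2J)$ from an integer. Each index is bad for at most one $j$. Say that $x$ has *type* $(j,a)$ if at most $n/J$ indices are bad for $j$ and $a_i=\lfloor x_i/\tau+j/J\rfloor$ for all $i$. Every $x$ has at least one type.

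Let $\mathcal D=\{p\mid\|p-p_0\|\le3\sqrt n/L\}$. Let $\mathcal E(j,a,s)$ be the set of $p\in\mathcal D$ for which $s$ has an $\varepsilon$-witness of type $(j,a)$. These sets are semialgebraic, hence measurable. With $p=p_0+\xi/L$, the expectation in the theorem is at most

$$\sum_{j,a,s}\operatorname{Prob}\{p\in\mathcal E(j,a,s)\}.$$

Put $v(a,s)=\mu(\tau a+s)$. If $\mathcal E(j,a,s)$ is nonempty, then (11) gives $\|\tau a\|\le(R+1)\sqrt n$, so $\|v(a,s)\|\le\theta\sqrt n/L$. The density $\phi$ of $p$ therefore satisfies, on $\mathcal D$,

$$\phi(p)\le\exp(3\theta n+\theta^2n/2)\,\phi(p+v(a,s)).$$

It follows that the expectation is at most

$$\exp(4\theta n)\sum_{j,a,s}\operatorname{Prob}\{p\in\mathcal E(j,a,s)+v(a,s)\}. \tag{13}$$

It remains to show that, for fixed $j$, no point belongs to more than $\exp(8\sqrt\theta\,n)$ of these translates.

Suppose that a point belongs to the translates indexed by $(a,s)$ and $(a',s')$. Then there are $p\in\mathcal E(j,a,s)$ and $p'\in\mathcal E(j,a',s')$ with

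$$p-p'=-\mu\tau(a-a')-\mu(s-s'). \tag{14}$$

Let $x,x'$ be corresponding witnesses, and put $y=\psi(x)+p$ and $y'=\psi(x')+p'$. Compare $x$ with $x'$ in each of the two objectives and add the inequalities. This gives

$$(p-p')^T(x-x')\ge-2\varepsilon^2n. \tag{15}$$

If $w\in\Re^n_s$ and $w'\in\Re^n_{s'}$, then $(s-s')^T(w-w')\ge0$. Since $\|s-s'\|\le2\sqrt n$, Lemma 5 and Definition 2 yield

$$(s-s')^T(x-x')\ge-8\varepsilon n,\qquad(s-s')^T(y-y')\ge-4\varepsilon n. \tag{16}$$

Combining (14)–(16) and using $\varepsilon\le\tau\le\mu\le1$, we obtain

$$D:=\frac{(a-a')^T(x-x')}{\tau}\le\frac{(2\varepsilon^2/\mu+8\varepsilon)n}{\tau^2}\le\frac{n}{2J^2}.$$

Every summand of $D$ is nonnegative. Suppose that $a_i\ne a_i'$. If $i$ is not bad for $x$, or if $|a_i-a_i'|\ge2$, then $|x_i-x_i'|/\tau\ge1/(2J)$. The remaining indices contribute at most $n/J$ to $\|a-a'\|_1$. Hence

$$\|a-a'\|_1\le n/J+2JD\le\theta n. \tag{17}$$

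Moreover, $|(x_i-x_i')/\tau-(a_i-a_i')|\le1$ for all $i$. This gives $\|a-a'\|^2\le D+\|a-a'\|_1\le n$, and then $\|x-x'\|\le2\tau\sqrt n$. By (14),

$$\mu(s-s')=\psi(x)-\psi(x')-\mu\tau(a-a')-(y-y').$$

Take the inner product with $s-s'$ and use (16). We find

$$\mu\|s-s'\|^2\le(20L\tau+2\tau+4\varepsilon)n\le24L\tau n=4\mu\theta n.$$

Thus $s$ and $s'$ differ in at most $\theta n$ positions.

Fix one pair $(a,s)$ whose translate contains the given point. By Lemma 3, the last bound and (17) leave at most $\exp(8\sqrt\theta\,n)$ choices for $(a',s')$. Substitution in (13) completes the proof. □

We now use Theorem 2 as a bounding procedure. For a prefix $s\in\{-1,1\}^j$ with $0\le j\le n$, define

$$\Psi_s(x)=f(x)+\sum_{i\le j}\min\{s_iy_i(x),0\}^2.$$

**Lemma 6** *Let $p,q$ be rational with $\|p\|+\|q\|\le3L\sqrt n$, and let $\varepsilon\in(0,1)$ be rational. For each prefix $s$, one can compute in deterministic time $T(n,L/\varepsilon)$ a point $x_s$ such that*

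$$\Psi_s(x_s)\le\Psi_s(x)+\varepsilon^2n/8\qquad\text{whenever }\|x\|\le R\sqrt n.$$

*Proof* Put $\beta=\varepsilon^2/(32R^2)$. The function

$$\Gamma(x,t)=\Theta_0(x)+\beta\Big\|x-\frac p{2\beta}\Big\|^2+\beta\Big\||x|-\frac q{2\beta}\Big\|^2+\sum_{i\le j}\big(s_iy_i(x)-|t_i|\big)^2$$

is an ERM objective in $n+j$ variables, and

$$\min_t\Gamma(x,t)=\Psi_s(x)+2\beta\|x\|^2+\frac{\|p\|^2+\|q\|^2}{4\beta}.$$

We have $\Gamma(0,0)\le(L/\varepsilon)^{O(1)}n$. In the last sum of $\Gamma$, the absolute coefficients are dominated by a submatrix of $[(2L+1)I+4G,\ I]$. Since (4) is subadditive over sums of objectives, (5) shows that the absolute moment matrix of $\Gamma$ has norm $L^{O(1)}$.

If $\|x\|\le R\sqrt n$, an optimal $t$ satisfies $\|t\|\le\|y(x)\|\le L^{O(1)}\sqrt n$. Apply Theorem 2 to $\Gamma$ at the origin, with a suitable accuracy $(\varepsilon/L)^{O(1)}$. Its error against all such pairs $(x,t)$ is at most $\varepsilon^2n/16$. Since also $2\beta\|x\|^2\le\varepsilon^2n/16$, the first $n$ entries of the output form the required point. □

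**Algorithm A** (A branch and bound method)

**Step 0** Given $\theta\in(0,1/2]$, define $\varepsilon$ by (12). If $\|p\|+\|q\|>3L\sqrt n$, minimize $f$ on every orthant, return the best point and stop.

**Step 1** Compute $x_\emptyset$ by Lemma 6. Set $\bar f=f(x_\emptyset)+\varepsilon^2n/8$ and $\mathcal P_0=\{\emptyset\}$.

**Step 2** For $j=1,\dots,n$, extend each prefix in $\mathcal P_{j-1}$ by both signs. Compute $x_s$ for each extension $s$, and put $s$ in $\mathcal P_j$ if $\Psi_s(x_s)\le\bar f$.

**Step 3** Minimize $f$ exactly on $\Re^n_s$ for each $s\in\mathcal P_n$, and return the best point.

The input must be rational, so the next theorem allows the random data to be rounded.

**Theorem 5** *Let Assumption A hold.*

(a) *Algorithm A returns an exact global minimizer of $f$ for all rational $p,q$.*

(b) *Let $(p_0,\tilde q)$ be fixed or random, with $\operatorname{Prob}\{\|p_0\|+\|\tilde q\|>L\sqrt n\}\le2^{-n}$. Let $\tilde p=p_0+\xi/L$, where $\xi\sim N(0,I)$ is independent of $(p_0,\tilde q)$. Suppose that the rational input satisfies $\|p-\tilde p\|+\|q-\tilde q\|\le1$. Then an exact global minimizer of $f$ can be computed in expected time $T(n,L)$.*

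*Proof* (a) We may assume that the algorithm passes Step 0. Let $x^*$ minimize $f$, and choose $s^*$ with $y(x^*)\in\Re^n_{s^*}$. Lemma 5 with $\varepsilon=0$ gives $x^*\in\Re^n_{s^*}$. By (11) and Lemma 6,

$$f^*+\varepsilon^2n/8\le\bar f\le f^*+\varepsilon^2n/4.$$

Every prefix $s$ of $s^*$ has $\Psi_s(x^*)=f^*$, and hence $\Psi_s(x_s)\le\bar f$. Therefore $s^*\in\mathcal P_n$.

(b) If $n$ is bounded or $L>\log n$, visiting all orthants meets the time bound. Otherwise run Algorithm A with $\theta$ of order $(\log n)^{-\alpha}$, where $\alpha>0$ is a small absolute constant.

Consider the event that $\|p_0\|+\|\tilde q\|\le L\sqrt n$ and $\|\xi\|\le3\sqrt n$. By Gaussian concentration, its complement has probability at most $2^{-n}+\exp(-2n)$. The algorithm always examines $O(2^n)$ prefixes and orthants, so the complement contributes $O(1)$ to their expected number.

On the event, the algorithm passes Step 0. Let $s\in\mathcal P_j$, and complete it to $s'\in\{-1,1\}^n$ using the signs of the remaining entries of $y(x_s)$. Then

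$$f(x_s)+\operatorname{dist}(y(x_s),\Re^n_{s'})^2\le f^*+\varepsilon^2n/4.$$

Replacing $(p,q)$ by $(\tilde p,\tilde q)$ changes $y$ by at most 1 in norm. It changes $f$ by at most $R\sqrt n$ on the ball in (11), which contains $x_s$ and the minimizers of both objectives. Since $R/\varepsilon\le(\log n)^{O(1)}$ and $n$ is large, $x_s$ is an $\varepsilon$-witness for $s'$ with the data $(\tilde p,\tilde q)$.

Distinct prefixes of equal length have distinct completions. Hence $|\mathcal P_j|\le|\mathcal L_\varepsilon(\tilde p,\tilde q)|$ for every $j$. Conditioning on $(p_0,\tilde q)$ and applying Theorem 4 bounds the expected number of subproblems by $O\big(nJ\exp(12\sqrt\theta\,n)\big)$.

Each subproblem takes time $T(n,L/\varepsilon)$, where $L/\varepsilon\le(L/\theta)^{O(1)}$. For sufficiently small $\alpha$, the product of these bounds has the form in Definition 1. □

For a sample average approximation, the sample itself can provide the perturbation.

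**Corollary 2** *Consider*

$$\min_x\ \frac1N\sum_{i=1}^N\|A_ix+B_i|x|-b_i\|^2,$$

*with rational $A_i,B_i$. Suppose that, for a given integer $L\ge2$, its absolute moment matrix satisfies $\|G\|\le L$ and*

$$\frac1N\sum_{i=1}^N\|A_ix+B_iw\|^2\ge\frac{\|x\|^2}{L}\qquad\text{for all }x,w\in\Re^n. \tag{18}$$

*Let $b_i$ be a rational rounding of $b_i^0+\sigma\zeta_i$, with error at most $1/(4Ln)$ in each entry. Here $\frac1N\sum_i\|b_i^0\|^2\le Ln$, $1/L\le\sigma\le L$, and the $\zeta_i\sim N(0,I)$ are independent. Then an exact global minimizer can be computed in expected time $T(n,LN)$.*

*Proof* Taking $w=|x|$ in (18) gives Assumption A. Let $(\tilde p,\tilde q)$ be the coefficients in (10) before rounding. By (5), the stacked matrices $N^{-1/2}(A_i)_i$ and $N^{-1/2}(B_i)_i$ have norm at most $\sqrt L$. Hence $\|p-\tilde p\|+\|q-\tilde q\|\le1$.

The vector $(\tilde p,\tilde q)$ is Gaussian. Its mean has norm at most $4L\sqrt n$, and its covariance is

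$$\Sigma=\frac{4\sigma^2}{N^2}\sum_i[A_i,B_i]^T[A_i,B_i].$$

Thus $\|\Sigma\|\le8L^3$, and (18) gives $\Sigma\succeq4(NL^3)^{-1}\operatorname{diag}(I,0)$.

For a suitable integer $L'\ge L$ with $L'=(LN)^{O(1)}$, we can therefore write $(\tilde p,\tilde q)=(p_0,\tilde q)+(\xi/L',0)$ with independent Gaussian summands, enlarging the probability space if necessary. Gaussian concentration gives $\operatorname{Prob}\{\|p_0\|+\|\tilde q\|>L'\sqrt n\}\le2^{-n}$. Apply Theorem 5 with $L'$. □

**Remark 2** Condition (18) is stronger than the $R_0$ condition. It holds when $B_i$ does not depend on $i$ and $\frac1N\sum_i(A_i-\bar A)^T(A_i-\bar A)\succeq I/L$, where $\bar A$ is the sample mean. The corollary is useful only for fixed or very slowly growing $N$, because averaging reduces the noise.

## 6 Limits of the Results

**Theorem 6** (a) *Unless* P = NP, *there is a fixed $\varepsilon>0$ for which (3) cannot be achieved in polynomial time.*

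(b) *Unless* NP $\subseteq$ BPP, *there is a fixed $L$ for which no polynomial time algorithm finds a minimizer with probability at least $2/3$ in the setting of Theorem 5(b).*

(c) *Suppose that (10) can be minimized exactly in worst case time $2^{o(n)}$, up to a polynomial factor, whenever Assumption A holds with $L=4$ and $\|p\|+\|q\|\le4\sqrt n$. Then Subset Sum with $n$ items can be solved in such time.*

*Proof* Take a cubic graph on $n$ vertices, and let $M$ have a row $(e_i+e_j)^T$ for each edge $ij$. Then $\|M\|^2\le6$. For a sign vector $s$, the number $\|Ms\|^2$ is four times the number of uncut edges. For $0<\theta\le1/6$, put

$$\Theta(x)=\||x|-e\|^2+\theta\|Mx\|^2.$$

Assumption A holds for every $L\ge2$. If $x\in\Re^n_s$, then

$$\|Ms\|^2\le\big(\|Mx\|+\sqrt6\,\|x-s\|\big)^2\le(\theta^{-1}+6)\,\Theta(x).$$

Also $\Theta^*\le\theta\min_s\|Ms\|^2$. Hence the signs of any $x$ with $\Theta(x)\le\Theta^*+\theta^2n$ give a cut within $10\theta n$ edges of the maximum. For small fixed $\theta$, finding such a cut is NP-hard [1]. At a minimizer, the error term in (3) is $O(\varepsilon n)$, which proves (a).

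For (b), use $p_0=0$ and $\tilde q=q=2e$. For large $n$, we have $\|p\|\le4\sqrt n/L$ with probability at least $1-\exp(-2n)$. The perturbed and unperturbed minimizers then have norm at most $4\sqrt n$. A perturbed minimizer is therefore within $32n/L$ of $\Theta^*$ in the original objective. Take $L\ge32/\theta^2$.

For (c), write Subset Sum as $a^Ts=t$ with $s\in\{-1,1\}^n$, and scale it so that $\|a\|\le1$ and $|t|\le1$. The objective $\||x|-e\|^2+(a^Tx-t)^2$ satisfies the hypotheses. Its minimum is zero exactly when the instance is solvable. □

The best known algorithms for Subset Sum remain exponential; see the discussion in [21, Sect. 11].

## 7 Conclusions

Using subexponential satisfiability, we have shown that every ERM problem for SAVE can be minimized globally in time $2^{o(n)}$, up to the error in (3) with fixed $\varepsilon$. Under Assumption A with fixed $L$, and with Gaussian noise in linear coefficients of bounded mean square size, an exact minimizer can be found in expected time $2^{o(n)}$.

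We have not obtained an exact subexponential algorithm for arbitrary data. Our error measure uses absolute values of the coefficients, as in the backward error analysis of Oettli and Prager [15], and it is weak for dense systems with much cancellation. It remains open whether $\|G\|$ can be replaced by the spectral norms of the signed moment matrices. It is also open whether noise of inverse polynomial size suffices. Theorem 4 already allows such noise, so the missing step is a subexponential version of Theorem 2 with inverse polynomial accuracy.
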